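# Classical-Quantum Arbitrarily Varying Wiretap Channel with Rate-Limited Backward Communication: Message Capacity, Positivity, Resources, Super-Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetrizable arbitrarily varying classical-quantum wiretap channels assisted by public shared randomness. Before the transmission, the eavesdropper may send the jammer $\beta$ bits per channel use about this randomness. We give a single-letter formula for the message transmission capacity. We show that a positive secrecy capacity stays positive exactly when $\beta$ is smaller than the least Shannon capacity $\sigma$ of a symmetrizing channel. We also give a single-letter lower bound on the secrecy capacity, which is tight when the eavesdropper has a best channel that is classical and degraded. If the resource is a correlated source and the legal receiver's channels are linearly independent, the threshold is the information bottleneck function of the source evaluated at $\sigma$. Finally, $\sigma$ is additive, which leads to super-activation among symmetrizable channels that share one backward link.

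## 1 Introduction

A communication system may have to withstand a jammer and an eavesdropper at the same time. Shared randomness is the standard protection against the jammer, and it works even if the eavesdropper knows it. The protection then rests on the assumption that one attacker tells the other nothing. In this work we ask how much she has to tell him before the protection fails.

Arbitrarily varying channels go back to Blackwell, Breiman, and Thomasian [6]. Ahlswede [1] showed that their deterministic capacity is zero or equal to the randomness-assisted capacity. By [15] and [14], it is zero exactly for symmetrizable channels, on which the jammer can imitate the sender. Classical-quantum channels were treated in [2]. In [3] and [12] it was shown that any correlated source can replace shared randomness.

Building on [7], Boche, Cai, Deppe, and Nötzel [9] extended these results to arbitrarily varying classical-quantum wiretap channels and proved super-activation. A multi-letter capacity formula followed in [10]. Their eavesdropper knows the shared resource. They exclude backward communication from her to the jammer, because it would make the resource useless. The classical theory makes the same assumption [22]. The opposite extreme, where the jammer knows all of the randomness, is considered in [11]. Other works give the jammer the code word [8, 18] or let him attack the distribution of the resource [20].

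We study the range between the two extremes. The eavesdropper sees the resource and sends $n\beta$ bits to the jammer before $n$ channel uses. This is the bounded leakage model of cryptography (cf. [5]). By the union bound, a random code with error $2^{-nE}$ (cf. [15]) stays reliable for $\beta<E$, but the known exponents vanish at capacity. To our knowledge, neither the capacity nor the largest tolerable $\beta$ has been determined before, even for classical channels.

The answer depends on how much information the jammer's imitation must carry. A symmetrizer $\tau$ is a classical channel from inputs to channel states. Let $\sigma(P)$ be the least mutual information of a symmetrizer under the input distribution $P$. We prove that the message transmission capacity is

$$\max_P\Big[\min\Big\{\min_q I(A;B_q),\ \sigma(P)-\beta\Big\}\Big]^+,$$

where the first term is the usual randomness-assisted rate. A positive capacity is unchanged for small $\beta>0$. It then falls continuously and reaches zero at $\sigma=\max_P\sigma(P)$. The same threshold governs secret transmission for every eavesdropper's channel. Correlation, which is as good as randomness at $\beta=0$, can have a much smaller threshold.

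Our proofs use Ahlswede's elimination technique [1], the pairwise comparison of candidates of Csiszár and Narayan [14], and rejection sampling as in [16]. The converse is related in spirit to Simmons' impersonation bound [21]. The main new step is Lemma 3.5, which extracts a single-letter symmetrizer from any imitation of a good code.

The paper is organized as follows. Section 2 contains the definitions. Section 3 treats shared randomness, and Section 4 treats correlation. Section 5 gives consequences, an example, and super-activation. Section 6 concludes.

## 2 Communication Scenarios and Resources

### 2.1 Basic Definitions

All alphabets are finite and all Hilbert spaces are finite-dimensional. Logarithms are to base 2, $H$ denotes Shannon or von Neumann entropy, and $[x]^+=\max\{x,0\}$. We write $I(P,\tau)$ for the mutual information of a classical channel $\tau$ with input distribution $P$.

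An arbitrarily varying classical-quantum wiretap channel is a family $\mathfrak W=\{(W_t,V_t):t\in\theta\}$ of maps from an alphabet $\mathbf A$ to quantum states, extended linearly to distributions. For $s\in\theta^n$ and $a\in\mathbf A^n$, the legal receiver obtains $W_s(a)=\bigotimes_iW_{s_i}(a_i)$ and the eavesdropper obtains $V_s(a)$. For a distribution $q$ on $\theta$, put $W_q=\sum_tq(t)W_t$. The outputs of $W_q$ and $V_t$ for a random input $A$ are denoted by $B_q$ and $Z_t$.

**Definition 2.1.** A *symmetrizer* is a channel $\tau$ from $\mathbf A$ to $\theta$ with

$$\sum_t\tau(t|a')W_t(a)=\sum_t\tau(t|a)W_t(a')\qquad\text{for all }a,a'.\tag{1}$$

If one exists, we call $\mathfrak W$ *symmetrizable* and define, with minima over all symmetrizers,

$$\sigma(P):=\min_\tau I(P,\tau),\qquad \sigma(\mathfrak W):=\max_P\sigma(P)=\min_\tau\max_PI(P,\tau).$$

The symmetrizers form a compact convex set. Hence $\sigma(P)$ is continuous, and the last equality follows from the minimax theorem.

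**Definition 2.2.** $\mathfrak W$ has a *degraded classical eavesdropper* if there is a $t_*\in\theta$ with three properties: the states $V_{t_*}(a)$ commute, every $V_t$ is a degraded version of $V_{t_*}$, and $V_{t_*}$ is a degraded version of every $W_q$. Here a degraded version is obtained by applying a quantum channel to the output.

### 2.2 Code Concepts and Resources

A *resource* is a pair $(\mathsf X,\mathsf Y)$ of finite random variables, independent of the uniform message $J$. An $(n,J_n)$ code consists of stochastic encoders $E_x(\cdot|j)$ on $\mathbf A^n$ and measurements $\{D^y_j\}_{j=1}^{J_n}$. For given $x,y,s$, its *error* is

$$P_e(x,y,s)=1-\frac1{J_n}\sum_j\operatorname{tr}\big(W_s(E_x(\cdot|j))D_j^y\big),$$

and its *leakage* $\chi(x,s)$ is the Holevo quantity of the uniform ensemble $\{V_s(E_x(\cdot|j))\}_j$.

The code is *randomness-assisted* if $\mathsf X=\mathsf Y=\Gamma$, where the distribution of $\Gamma$ is part of the code. It is *$(X,Y)$-correlation-assisted* if the resource consists of $n$ independent copies of a given pair $(X,Y)$ with distribution $p$.

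**Definition 2.3.** A *$\beta$-attack* is a map $\alpha$ from the values of $(\mathsf X,\mathsf Y)$ to $\theta^n$ which takes at most $2^{n\beta}$ values. A secrecy rate $R$ is achievable if there are codes with $\liminf\frac1n\log J_n\ge R$ and

$$\max_\alpha\mathbb E\,P_e\big(\mathsf X,\mathsf Y,\alpha(\mathsf X,\mathsf Y)\big)\to0,\qquad \max_\alpha\mathbb E\,\chi\big(\mathsf X,\alpha(\mathsf X,\mathsf Y)\big)\to0 .$$

The secrecy capacities for the two kinds of resource are $C_s(\mathfrak W;\beta)$ and $C_s(\mathfrak W;\beta,corr(X,Y))$. Without the leakage condition we write $C$ instead of $C_s$.

By averaging, randomness shared by the attackers does not help them. For $\beta=0$ we recover the capacities of [9]. If $\mathfrak W$ is not symmetrizable, deterministic codes attain $C_s(\mathfrak W;0)$ by [9, Theorem 3.1], so $\beta$ is irrelevant.

Besides Hoeffding's inequality and the method of types, we use the following known results.

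**(F1)** [7, 10] For every $\mathfrak W$ and every input $A$, we have $C_s(\mathfrak W;0)\ge\min_qI(A;B_q)-\max_tI(A;Z_t)$.

**(F2)** (Blowing-up lemma [13]) Fix $c>0$. If a set has probability at least $c$ under a product distribution on $\theta^n$, then its Hamming neighborhood of radius $n^{2/3}$ has probability $1-o(1)$, uniformly in the set and the distribution.

**(F3)** (Compound channels [13]) Let $\mathcal T$ be a set of channels from $\mathbf A$ to $\theta$, and let $R<\inf_{\tau\in\mathcal T}I(P,\tau)$. Then there are codes of rate at least $R$ whose maximal error tends to zero uniformly on $\mathcal T$.

**(F4)** [4, 23] The *information bottleneck function*

$$\Delta(R):=\max\{I(U;Y):\ U-X-Y,\ I(U;X)\le R\}$$

is continuous and nondecreasing. Every Markov chain $U-X^n-Y^n$ satisfies $I(U;Y^n)\le n\Delta(\frac1nI(U;X^n))$. There are maps $m_k$ with at most $2^{kR}$ values and $\frac1kI(m_k(X^k);Y^k)\to\Delta(R)$.

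## 3 Capacity and Positivity under Backward Communication

In this section we analyze randomness-assisted codes.

**Theorem 3.1.** *Let $\mathfrak W$ be symmetrizable and let $\beta\ge0$.*

1. *With $A$ distributed according to $P$,*
$$C(\mathfrak W;\beta)=\max_P\Big[\min\Big\{\min_qI(A;B_q),\ \sigma(P)-\beta\Big\}\Big]^+.$$

2. *If $\beta\ge\sigma(\mathfrak W)$, then $C_s(\mathfrak W;\beta)=0$. If $\beta<\sigma(\mathfrak W)$, then*
$$C_s(\mathfrak W;\beta)\ge\Big(1-\frac{\beta}{\sigma(\mathfrak W)}\Big)C_s(\mathfrak W;0).$$

3. *With the supremum over all finite random variables $Q$ jointly distributed with the input $A$,*
$$C_s(\mathfrak W;\beta)\ge\sup_{Q,A}\Big[\min\Big\{\min_qI(A;B_q|Q),\ \sigma(P_A)-\beta\Big\}-\max_tI(A;Z_t|Q)\Big]^+.$$
*Equality holds if $\mathfrak W$ has a degraded classical eavesdropper.*

We prove the converse parts first. Then we show that a code can be protected if imitating it is expensive, and that good codes are expensive to imitate.

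### 3.1 The attack

**Lemma 3.2.** *Consider codes with any resource such that $J_n\to\infty$ and the error condition of Definition 2.3 holds. Let $\tau$ be a symmetrizer, and let $T^n$ be the output of $\tau^n$ on the transmitted word $A^n$. Then $\liminf\frac1nI(\mathsf Y;T^n)\ge\beta$.*

*Proof.* Suppose that $I(\mathsf Y;T^n)\le n(\beta-2\eta)$ along a subsequence, where $\eta>0$. Put

$$\mathcal B_y:=\{s:\ P_{T^n|\mathsf Y}(s|y)\le2^{n(\beta-\eta)}P_{T^n}(s)\}.$$

The negative part of an information density has mean at most 1. So Markov's inequality gives $\Pr(T^n\in\mathcal B_{\mathsf Y})\ge2c$ for a constant $c>0$ and large $n$. Call $(y,a)$ *cheap* if $\tau^n(\mathcal B_y|a)\ge c$. Then $(\mathsf Y,A^n)$ is cheap with probability at least $c$.

For a cheap pair, let $\mathcal N_{y,a}$ be the neighborhood of radius $\ell=n^{2/3}$ of $\mathcal B_y\cap\operatorname{supp}\tau^n(\cdot|a)$. By (F2), $\tau^n(\mathcal N_{y,a}|a)=1-o(1)$. Define

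$$m(s|y):=\sum_{a:\,(y,a)\text{ cheap}}P_{A^n|\mathsf Y}(a|y)\,\tau^n(s|a)\,1\{s\in\mathcal N_{y,a}\}.$$

Let $\tau_{\min}$ be the least positive entry of $\tau$. For $s\in\mathcal N_{y,a}$ we have $\tau^n(s|a)\le\tau_{\min}^{-\ell}\sum_{s'}\tau^n(s'|a)$, where the sum runs over the $s'\in\mathcal B_y$ within distance $\ell$ of $s$. Therefore

$$m(s|y)\le\tau_{\min}^{-\ell}\,2^{n(\beta-\eta)}\sum_{s':\,d_H(s,s')\le\ell}P_{T^n}(s').$$

The right side does not depend on $y$, and its sum over $s$ is $2^{n(\beta-\eta)+o(n)}$. So for large $n$ we have $m(s|y)\le K\nu(s)$, with $K=\lfloor2^{n\beta}\rfloor$ and a distribution $\nu$.

The attackers draw $K$ independent words from $\nu$ in advance. The eavesdropper accepts a word $s$ with probability $m(s|y)/(K\nu(s))$. She reports the first accepted word, or any word if none is accepted. Each word is accepted with probability at most $1/K$, so the jammer uses $s$ with probability at least

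$$(1-1/K)^{K-1}\,m(s|y)\ge m(s|y)/e.\tag{2}$$

This strategy is a mixture of $\beta$-attacks.

Given $\mathsf Y$, let $(J',A'^n)$ be an independent copy of $(J,A^n)$. Let $\mathcal E$ be the event that $(\mathsf Y,A^n)$ and $(\mathsf Y,A'^n)$ are both cheap. By convexity, $\Pr(\mathcal E)\ge c^2$. By (1), the state $\rho=\sum_s\tau^n(s|A'^n)W_s(A^n)$ is unchanged when the two copies are exchanged. Thus

$$\mathbb E\big[1_{\mathcal E}\operatorname{tr}(\rho D_J^{\mathsf Y})\big]=\tfrac12\,\mathbb E\big[1_{\mathcal E}\operatorname{tr}\big(\rho(D_J^{\mathsf Y}+D_{J'}^{\mathsf Y})\big)\big]\le\tfrac12\big(\Pr(\mathcal E)+1/J_n\big).$$

By (2), the error under the attack is at least

$$e^{-1}\,\mathbb E\big[1_{\mathcal E}\big(1-\operatorname{tr}(\rho D_J^{\mathsf Y})\big)\big]-o(1)\ge\frac{c^2}{2e}-o(1).$$

This is a contradiction. ∎

### 3.2 Proof of the converse parts of Theorem 3.1

Let $R>0$ be achievable. Let $P_n$ be the distribution of the input letter at a uniformly random position. Pass to a subsequence with $P_n\to P$, and let $\tau$ attain $\sigma(P)$.

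The jammer may use independent states with any distribution $q$. Fano's inequality and the Holevo bound therefore give, uniformly in $q$,

$$nR\le I(J;O^n|\Gamma)+o(n)\tag{3}$$

for $O=B_q$. Fix $a_0$ and put $q_0=\tau(\cdot|a_0)$. By (1), $W_{q_0}(a)=\sum_t\tau(t|a)W_t(a_0)$. So $W_{q_0}$ is a degraded version of $\tau$, and (3) also holds for $O=T$. Lemma 3.2 gives

$$I(A^n;T^n|\Gamma)=I(A^n;T^n)-I(\Gamma;T^n)\le n\big(\sigma(P_n)-\beta\big)+o(n).\tag{4}$$

From (3), (4), and subadditivity we obtain $R\le\min_qI(A;B_q)$ and $R\le\sigma(P)-\beta$. This proves the converse in part 1 and the first claim of part 2.

For part 3, let $Z=Z_{t_*}$. It is a degraded version of each $O\in\{B_q,T\}$, so $I(A^n;O^n|J\Gamma)\ge I(A^n;Z^n|J\Gamma)$. Together with (3) and $I(J;Z^n|\Gamma)\to0$, this yields

$$nR\le I(A^n;O^n|\Gamma)-I(A^n;Z^n|\Gamma)+o(n).\tag{5}$$

Let $i$ be a uniform position, and put $A=A_i$ and $Q=(i,\Gamma,Z^{i-1})$. The variable $Q$ is classical. The chain rule gives $I(A^n;Z^n|\Gamma)=nI(A;Z|Q)$. Since $H(B_{q,i}|B_q^{i-1}\Gamma)\le H(B_{q,i}|Z^{i-1}\Gamma)$, it also gives $I(A^n;B_q^n|\Gamma)\le nI(A;B_q|Q)$. Inserting these relations and (4) into (5) proves the converse in part 3.

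### 3.3 The legal receiver is able to identify the key

In our codes the sender privately selects one of several keys. The receiver measures a part of his output in order to find out which one.

A *keyed scheme* of length $n$ has a finite random key $\omega$, with an encoder and a decoder for each value. The receiver first measures a possibly random set of positions, in a way that does not depend on the key. Let $b$ denote all his classical data after this step. The decoders act on the other positions.

A *situation* $z$ is a state sequence, together with the source outputs if a source is present. There are at most $2^{Cn}$ situations for some constant $C$. We require two properties.

**(K1)** The error with the correct key and the leakage, both averaged over $\omega$, tend to zero uniformly in $z$.

**(K2)** For each $b$ there is a relation "$\omega$ beats $\omega'$" which never holds in both directions. There are sets $\mathcal F(\omega')$ of situations and a constant $c>0$ such that the following holds for large $n$. For every fixed $\omega'$ and $z\notin\mathcal F(\omega')$, the random key used by the sender fails to beat $\omega'$ with probability at most $2^{-2cn}$.

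**Lemma 3.3.** *Draw $L=n^4$ independent keys $\omega_1,\dots,\omega_L$. Let the sender use a uniformly chosen one, and let the receiver decode with the key that beats all the others, if there is one. With probability $1-2^{-\Omega(n)}$ over the keys, the leakage is $o(1)$ for all $z$, and the error is $o(1)$ for all $z\notin\bigcup_l\mathcal F(\omega_l)$, uniformly.*

*Proof.* The leakage of each key is at most $n\log|\mathbf A|$. By Hoeffding's inequality, the averages over the $L$ keys exceed the means in (K1) by more than $n^{-1/4}$ with probability $2^{-\Omega(n^{3/2})}$. This allows a union bound over $z$. By convexity, the leakage of the combined code is at most the average leakage.

It remains to show that the right key is found. Fix $z$. For $l\ne l'$, draw an arrow $l\to l'$ if $z\notin\mathcal F(\omega_{l'})$ and $\omega_l$, when used, fails to beat $\omega_{l'}$ with probability greater than $2^{-cn}$. Given $\omega_{l'}$, this arrow has probability at most $2^{-cn}$ by Markov's inequality.

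Fix an integer $m\ge(C+1)/c$. Suppose that $3m$ indices have an outgoing arrow, and keep one arrow for each. A graph with out-degrees at most one is 3-colorable. Hence there are $m$ arrows with distinct tails such that none of these tails is one of their heads.

For a given choice of such arrows, condition on the keys at the heads. The $m$ arrows are then independent. So the probability that this happens for some $z$ is at most $2^{Cn}L^{2m}2^{-cnm}\le L^{2m}2^{-n}$. Otherwise, for $z\notin\bigcup_l\mathcal F(\omega_l)$, the right key is missed with probability at most $3m/L+L2^{-cn}$. ∎

A *block code* of length $k$ consists of a finite random variable $G$ with full-support distribution $\pi$, an independent uniform message $U\in\mathbb Z_M$, and encoders $E_g(\cdot|u)$. For $s\in\theta^k$ put

$$\rho(g,s):=\frac1M\sum_uW_s(E_g(\cdot|u)).$$

A *forgery* is a channel $\kappa(s|g)$ such that $\sum_s\kappa(s|g')\rho(g,s)$ is symmetric in $g$ and $g'$. The *cost* of the block code is the minimum of $I(\pi,\kappa)$ over all forgeries.

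**Lemma 3.4.** *If a block code has cost greater than $k\beta$, then*

$$kC_s(\mathfrak W;\beta)\ge\min_\nu I(U;B_\nu^k|G)-\max_{s\in\theta^k}I(U;Z_s^k|G),$$

*where $B^k_\nu$ is the legal output when the state sequence has the distribution $\nu$ on $\theta^k$.*

*Proof.* Choose $\lambda$ strictly between $k\beta$ and the cost, and let $0<\delta<1$. We use $N=\lfloor n/k\rfloor$ blocks and send a fixed letter in the remaining positions.

Define an auxiliary wiretap channel with inputs $w\in\mathbb Z_M$ and states $s\in\theta^k$. It draws $g$ from $\pi$ and a uniform $d\in\mathbb Z_M$, and feeds $E_g(\cdot|w+d)$ into $(W_s,V_s)$. Both receivers also obtain $(g,d)$. The legal quantum output is erased with probability $\delta$. By (F1), this channel has reliable and secure codes, with shared randomness $\gamma$, at every rate below

$$(1-\delta)\min_\nu I(U;B_\nu^k|G)-\max_sI(U;Z_s^k|G).$$

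We run such a code with the key $\omega=(\gamma,g^N,d^N)$. The receiver chooses the erased blocks himself and measures each of them with a fixed informationally complete measurement. Then (K1) holds.

Let $b_i$ be the outcome in block $i$, with $b_i=*$ if the block is not measured. Let $v(b|g,s)$ be the distribution of this outcome on $\rho(g,s)$. Whatever $w^N$ is, the symbols $w_i+d_i$ are independent and uniform. So for fixed $s^N$ the pairs $(g_i,b_i)$ are independent, with distributions $\pi(g)v(b|g,s_i)$.

For a joint distribution $\mu(g',s)$ with mutual information $I_\mu$, define

$$\Phi_\mu(g,g',b):=\pi(g)\sum_s\mu(g',s)v(b|g,s),\qquad\mathcal P:=\{\Phi_\mu:I_\mu\le\lambda\}.$$

Let $\top$ denote the exchange of $g$ and $g'$. The compact sets $\mathcal P$ and $\mathcal P^\top$ are disjoint. Indeed, if $\Phi_\mu=\Phi_{\mu'}^\top$, then $\mu$ and $\mu'$ both have first marginal $\pi$. By informational completeness, $(\mu+\mu')/2$ defines a forgery. By convexity its mutual information is at most $\lambda$, which is impossible.

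We say that $\omega$ beats $\omega'$ if the joint type of $(g^N,g'^N,b^N)$ is strictly closer to $\mathcal P$ than to $\mathcal P^\top$ in $\ell_1$-distance. Let $\mathcal F(\omega')$ consist of the $s^N$ for which the joint type $\mu$ of $(g'^N,s^N)$ has $I_\mu>\lambda$. For all other $s^N$, the expected type of $(g^N,g'^N,b^N)$ is $\Phi_\mu\in\mathcal P$. Hoeffding's inequality gives (K2).

Take $\Gamma=(\omega_1,\dots,\omega_L)$ as in Lemma 3.3. By the method of types, a fixed $s^N$ lies in $\mathcal F(\omega_l)$ with probability at most $\mathrm{poly}(N)2^{-N\lambda}$. The range of a $\beta$-attack is a fixed set of at most $2^{n\beta}$ words. It therefore meets $\bigcup_l\mathcal F(\omega_l)$ with probability at most $\mathrm{poly}(n)2^{n\beta-N\lambda}$, which tends to zero. The exceptional event of Lemma 3.3 adds at most $n\log|\mathbf A|\cdot2^{-\Omega(n)}$ to the leakage. Letting $\delta\to0$ completes the proof. ∎

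### 3.4 Good codes are expensive to forge

A forgery only has to imitate the output averaged over the messages, and it may correlate all $k$ positions. The next lemma shows that the jammer still saves no more than the rate of the code.

**Lemma 3.5.** *Let $P$ have full support. Consider block codes of lengths $k\to\infty$ with deterministic encoders such that the code word $A^k=\varphi(G,U)$ has distribution $P^k$. Suppose that there are decoders $\{D_u^g\}_u$ and, for each position $i$, decoders $\{D_u^{g,i}\}_u$ which act trivially on position $i$. Suppose that for every $s\in\theta^k$ all of them have average error at most $\epsilon=\epsilon_k\to0$. Then*

$$\liminf_{k\to\infty}\frac{\mathrm{cost}+\log M}{k}\ge\sigma(P).$$

*Proof.* Let $\kappa$ be an optimal forgery. Let $(G',S)$ have distribution $\pi(g')\kappa(s|g')$ and be independent of $(G,U)$. Put $\varrho=W_S(A^k)$. By the definition of a forgery, every operator-valued function $F$ satisfies

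$$\mathbb E\operatorname{tr}\big(\varrho F(G,G')\big)=\mathbb E\operatorname{tr}\big(\varrho F(G',G)\big).\tag{6}$$

Apply the decoder $D^{G'}$ to $\varrho$. Call the outcome $U'$, and put $A'^k=\varphi(G',U')$. By (6), $A'^k$ has the same distribution as the code word found by $D^G$, which equals $A^k$ with probability at least $1-\epsilon$. So $H(A'^k)\ge kH(P)-o(k)$ by Fano's inequality.

Let $\mu_k(a',t)$ be the distribution of $(A'_i,S_i)$ at a uniform position $i$. Then

$$I(G';S)+\log M\ge I(A'^k;S)\ge kH(P)-kH_{\mu_k}(A'|T)-o(k).\tag{7}$$

Pass to a subsequence which attains the lower limit in the lemma and on which $\mu_k$ converges. The limit has the form $P(a')\tau(t|a')$. By (7), it suffices to show that $\tau$ is a symmetrizer.

Fix $i$. Let $\Pi_a^g$ and $\tilde\Pi_a^g$ be the sums of $D_u^g$ and of $D_u^{g,i}$, respectively, over the $u$ with $\varphi(g,u)_i=a$. For a random Hermitian operator $F$, put $\|F\|_\varrho^2=\mathbb E\operatorname{tr}(\varrho F^2)$. The error bounds give

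$$\big\|\Pi_a^G-1\{A_i=a\}\big\|_\varrho\le\sqrt\epsilon,\qquad\big\|\tilde\Pi_a^G-1\{A_i=a\}\big\|_\varrho\le\sqrt\epsilon.\tag{8}$$

By the triangle inequality and (6), it follows that

$$\big\|\Pi_{a'}^{G'}-\tilde\Pi_{a'}^{G'}\big\|_\varrho\le2\sqrt\epsilon.\tag{9}$$

Let $O$ be a Hermitian operator of norm at most one on position $i$, and define

$$\Theta_i(a,a'):=\operatorname{Re}\,\mathbb E\operatorname{tr}\big(\varrho\,\tilde\Pi_a^G\,\tilde\Pi_{a'}^{G'}\,O\big).$$

The operator $O$ commutes with both operators $\tilde\Pi$. Reversing their order therefore only conjugates the trace. Together with (6), this shows $\Theta_i(a,a')=\Theta_i(a',a)$.

By (8) and the Cauchy–Schwarz inequality, $\Theta_i(a,a')$ is within $\sqrt\epsilon$ of

$$\mathbb E\big[1\{A_i=a\}\operatorname{tr}(\varrho\tilde\Pi_{a'}^{G'})\operatorname{tr}(W_{S_i}(a)O)\big].$$

Both traces depend only on $G'$, $S$, and the letters of $A^k$ other than $A_i$. These are independent of $A_i$, so the indicator may be replaced by $P(a)$. Using (9), we obtain

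$$\Big|\Theta_i(a,a')-P(a)\sum_t\Pr(A_i'=a',S_i=t)\operatorname{tr}(W_t(a)O)\Big|\le3\sqrt\epsilon.$$

Average over $i$ and let $k\to\infty$. Then $P(a)P(a')\sum_t\tau(t|a')\operatorname{tr}(W_t(a)O)$ is symmetric in $a$ and $a'$ for every $O$. This is (1). ∎

### 3.5 Proof of the direct parts of Theorem 3.1

*Parts 1 and 3.* By continuity, we may assume that $P_A$ has full support and that $P_{A|Q}$ is rational. Then there are an integer $m$ and a map $h$ such that $(Q,h(Q,d))$ is distributed as $(Q,A)$ when $d$ is independent of $Q$ and uniform on $\mathbb Z_m$. Let $R>0$ and $0<\delta<1$ satisfy

$$R<(1-\delta)\min_qI(A;B_q|Q),\qquad R<\sigma(P_A)-\beta .$$

Consider the channel with inputs $w\in\mathbb Z_m$ which draws $(Q,d)$ and outputs this pair together with $W_t(h(Q,w+d))$, the latter being erased with probability $\delta$. By (F1) with a trivial eavesdropper, it has randomness-assisted codes of length $k$, rate above $R$, and error $\epsilon_k'\to0$. We put the encoder's private randomness and a random relabeling of the messages into the shared randomness. We may then assume that the encoders are deterministic and that there are exactly $M=\lceil2^{kR}\rceil$ messages.

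Let $G$ consist of the shared randomness and $(Q^k,d^k)$. This is a block code for $\mathfrak W$ in which the pairs $(Q_i,A_i)$ are independent copies of $(Q,A)$. The decoder $D^g$ simulates the erasures. Conditioning on the erasure of position $i$ gives a decoder $D^{g,i}$ with error at most $\epsilon_k'/\delta$. By Lemma 3.5, the cost exceeds $k\beta$ for large $k$.

Fano's inequality gives $\min_\nu I(U;B_\nu^k|G)\ge kR-o(k)$. Furthermore, for every $s$,

$$I(U;Z_s^k|G)\le\sum_i\big[H(Z_{s,i}|Q_i)-H(Z_{s,i}|A_i)\big]\le k\max_tI(A;Z_t|Q).$$

Lemma 3.4 now proves the bound in part 3. With a constant $Q$ and a trivial eavesdropper we obtain part 1.

*Part 2.* Choose $P$ with full support and $0<r<1$ with $r\sigma(P)>\beta$. In the first $k_1=\lceil rk\rceil$ positions of a block, send independent letters $A_i$ with distribution $P$, and make them a part of $G$. In the other positions use a randomness-assisted code of rate $C_s(\mathfrak W;0)-o(1)$, whose independent randomness is the rest of $G$.

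Let $S$ be the output of a forgery on $G$. In the equation defining a forgery, take the partial trace onto a position $i\le k_1$, and average over $g$ and $g'$ with their $i$-th letters fixed. This shows that $P_{S_i|A_i}$ is a symmetrizer. Since the letters are independent,

$$I(G;S)\ge\sum_{i\le k_1}I(A_i;S_i)\ge k_1\sigma(P)>k\beta.\tag{10}$$

Lemma 3.4 and Fano's inequality give $C_s(\mathfrak W;\beta)\ge(1-r)C_s(\mathfrak W;0)$. We may take $r$ arbitrarily close to $\beta/\sigma(\mathfrak W)$. This completes the proof of Theorem 3.1. ∎

## 4 Backward Communication with Correlation Assistance

By [9, Theorem 4.1], every source with $I(X;Y)>0$ is as useful as shared randomness when $\beta=0$. For $\beta>0$ the strength of the correlation matters. Recall that the eavesdropper sees both $X^n$ and $Y^n$.

**Theorem 4.1.** *Let $\mathfrak W$ be symmetrizable, and put $\beta_*=\Delta(\sigma(\mathfrak W))$.*

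1. *If $\beta>\beta_*$, then $C(\mathfrak W;\beta,corr(X,Y))=0$.*
2. *If $\beta<\beta_*$ and the maps $W_t$, $t\in\theta$, are linearly independent, then*
$$C_s(\mathfrak W;\beta,corr(X,Y))\ge\Big(1-\frac\beta{\beta_*}\Big)C_s(\mathfrak W;0).$$

### 4.1 When the backward rate is above the threshold

Let $\tau$ be a symmetrizer with Shannon capacity $\sigma(\mathfrak W)$. For any code, $T^n-X^n-Y^n$ is a Markov chain and $I(T^n;X^n)\le n\sigma(\mathfrak W)$. By (F4), $I(T^n;Y^n)\le n\beta_*$. Part 1 follows from Lemma 3.2.

### 4.2 When the backward rate is below the threshold

As in [3], the sender's inputs are functions of the source. We also interleave the blocks at random, so that the jammer cannot adapt his strategy to the true block structure.

*The scheme.* Choose $\lambda<\beta_*$ and $0<r<1$ with $r\lambda>\beta$. Choose $P$ and $R<\sigma(P)$ with $\Delta(R)>\lambda$. Let $f_0$ be the map $m_k$ of (F4), followed by the encoder of a code as in (F3) for the set $\mathcal T$ of all channels $\tau$ with $I(P,\tau)\ge\sigma(P)$.

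If $T^k$ is the output of $\tau^k$ on $f_0(X^k)$, then $I(Y^k;T^k)\ge I(Y^k;m_k(X^k))-H(m_k(X^k)|T^k)$. By Fano's inequality, we can fix a large $k$ and a small $\delta>0$ such that

$$(1-\delta)I(Y^k;T^k)>k\lambda\qquad\text{for all }\tau\in\mathcal T.\tag{11}$$

Let $\mathbf F$ be the disjoint union of $\{f_0\}$ and $\mathbf A^k$. We regard the words in $\mathbf A^k$ as constant functions and call them *probes*. Let $\pi(f_0)=1-\delta$, and let $\pi$ be uniform on the probes. Put $\xi=\delta/|\mathbf A|$ and $N=\lfloor rn/k\rfloor$.

The key $\omega$ has three independent parts:

- a uniformly random arrangement of the first $Nk$ positions into $N$ ordered blocks of length $k$;
- independent functions $f_1,\dots,f_N$ with distribution $\pi$;
- the randomness of a code of rate $C_s(\mathfrak W;0)-o(1)$, which carries the message in the remaining positions.

Let $(x_j,y_j)$ be the $j$-th consecutive segment of length $k$ of the source output. In block $j$ the sender transmits $f_j(x_j)$. These inputs do not depend on the message, so (K1) holds. The receiver applies an informationally complete measurement at each of the first $Nk$ positions. We write $\{\Lambda_b\}$ for its $k$-fold product.

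*The statistics.* Let $\Psi_{\omega,\omega'}(f,y,a,b)$ be the fraction of the blocks $j$ of $\omega$ for which $f_j=f$, $y_j=y$, the outcomes are $b$, and $\omega'$ prescribes probe letters at all $k$ positions of the block, forming the word $a$.

Fix $\omega'$ and a situation $z$. Let $\mu$ be the type of the triples $(f_j',y_j,s_j)$, where $s_j$ lists the channel states in block $j$ of $\omega'$. Let $\bar\mu(a,t)$ be the fraction of the $Nk$ positions at which $\omega'$ prescribes the probe letter $a$ and the state is $t$. This is a linear function of $\mu$.

Let $\mathcal F(\omega')$ consist of the situations for which at least one of the following holds:

- the type of the pairs $(x_j,y_j)$ is farther than $N^{-1/3}$ from $p^k$;
- the marginal $\mu_{FY}$ is farther than $N^{-1/3}$ from $\pi\otimes p_Y^k$;
- $I_\mu(Y;S|F)>k\lambda$.

Suppose that $z\notin\mathcal F(\omega')$ and that the sender uses a random key $\omega$. Up to a uniform $o(1)$, the means of $\Psi_{\omega',\omega}$ and $\Psi_{\omega,\omega'}$ are, respectively,

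$$\Psi_\mu^1(f,y,a,b)=\xi^k\sum_s\mu(f,y,s)\operatorname{tr}\big(\Lambda_bW_s(a)\big),$$

$$\Psi_\mu^2(f,y,a,b)=\pi(f)\sum_{x,s}p^k(x,y)\,\bar\mu^k(a,s)\operatorname{tr}\big(\Lambda_bW_s(f(x))\big).$$

The first formula holds because the positions of a block of $\omega'$ fall into distinct blocks of $\omega$ with probability $1-O(1/N)$. The second holds because a block of $\omega$ is a sample of $k$ positions without replacement.

Write each measurement outcome as a function of the input, the state, and an independent noise variable at that position. Changing one noise variable or one $f_j$, or transposing two positions in the arrangement, changes the statistics by $O(1/N)$. By the method of bounded differences for independent variables and permutations [19], any fixed deviation from the means has probability $2^{-\Omega(N)}$.

Let $\mathcal P$ be the compact set of all pairs $(\Psi_\mu^1,\Psi_\mu^2)$ with $\mu_{FY}=\pi\otimes p_Y^k$ and $I_\mu(Y;S|F)\le k\lambda$. By compactness, the above means are within a uniform $o(1)$ of $\mathcal P$. Let $\mathcal P^\top$ be the set of the reversed pairs. We say that $\omega$ beats $\omega'$ if $(\Psi_{\omega',\omega},\Psi_{\omega,\omega'})$ is strictly closer to $\mathcal P$ than to $\mathcal P^\top$. Then (K2) holds, provided that these two sets are disjoint.

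*The two sets are disjoint.* Suppose that $\Psi_{\mu_1}^1=\Psi_{\mu_2}^2$ and $\Psi_{\mu_2}^1=\Psi_{\mu_1}^2$, with $\mu_1,\mu_2$ as in the definition of $\mathcal P$. We can write $\bar\mu_i(a,t)=\xi\tau_i(t|a)$ with channels $\tau_1,\tau_2$. By informational completeness,

$$\sum_s\mu_1(s|f,y)W_s(a)=\sum_{x,s}p^k(x|y)\,\tau_2^k(s|a)\,W_s(f(x))\tag{12}$$

for all $f$ and $a$ and all $y$ of positive probability.

Take a constant word $a$ and a probe $f$, and take the partial trace onto position $i$. Average over $y$, over the probes whose $i$-th letter is $a'$, and over $i$. For single letters $a,a'$ this gives

$$\sum_t\tau_1(t|a')W_t(a)=\sum_t\tau_2(t|a)W_t(a').\tag{13}$$

Hence $(\tau_1+\tau_2)/2$ is a symmetrizer. By convexity, one of $\tau_1,\tau_2$ lies in $\mathcal T$. Our assumptions are symmetric, so let it be $\tau_1$.

By (13), the right side of (12) equals $\sum_{x,s}p^k(x|y)\tau_1^k(s|f(x))W_s(a)$. The maps $W_s$, $s\in\theta^k$, are linearly independent, and so

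$$\mu_1(s|f_0,y)=\sum_xp^k(x|y)\,\tau_1^k(s|f_0(x)).$$

Now (11) gives $I_{\mu_1}(Y;S|F)>k\lambda$, a contradiction.

*The code.* Fix keys $\omega_1,\dots,\omega_L$ which satisfy the conclusion of Lemma 3.3 and whose function sequences all have types within $N^{-1/3}/2$ of $\pi$. These keys are a public part of the code.

With probability $1-o(1)$ over the source, the first two conditions defining $\mathcal F(\omega_l)$ fail for every $l$. For a fixed key and a fixed state sequence, the third holds with probability at most $\mathrm{poly}(N)2^{-Nk\lambda}$, by the method of types. Since $r\lambda>\beta$, we may take a union bound over the keys and over the range of any $\beta$-attack. Thus the rate $(1-r)C_s(\mathfrak W;0)$ is achievable. We may take $r$ arbitrarily close to $\beta/\beta_*$, which proves Theorem 4.1. ∎

## 5 Applications and Further Notes

Throughout this section, the channels are symmetrizable.

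### 5.1 Further Notes on the Resources

We first show that a slow backward link costs no message transmission capacity.

**Corollary 5.1.** *There is a $\beta_0>0$ such that $C(\mathfrak W;\beta)=C(\mathfrak W;0)$ for all $\beta\le\beta_0$. The same holds for $C_s$ if $\mathfrak W$ has a degraded classical eavesdropper.*

*Proof.* In the degraded case, $I(A;B_q|Q)-I(A;Z_{t_*}|Q)\le I(A;B_q)-I(A;Z_{t_*})$, so a constant $Q$ is optimal at $\beta=0$. For both claims it therefore suffices to show that $\sigma(P)>\min_qI(A;B_q)$ whenever the right side is positive.

Let $\tau$ attain $\sigma(P)$. Let $A,A'$ be independent with distribution $P$, and let $B$ be in the state $\rho_{a,a'}=\sum_t\tau(t|a')W_t(a)$. Data processing and (1) give

$$\sigma(P)\ge I(A';B|A)=I(A;B|A')=I(A;B)+I(A;A'|B).$$

Here $I(A;B)\ge\min_qI(A;B_q)>0$, so we only have to exclude $I(A;A'|B)=0$.

In that case the structure theorem for quantum Markov chains [17] gives $\rho_{a,a'}=\bigoplus_j\lambda_j(a)\otimes\mu_j(a')$ on the support of $P$, with positive semi-definite factors. By symmetry,

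$$\lambda_j(a)\otimes\sum_{a'}\mu_j(a')=\sum_{a'}\lambda_j(a')\otimes\mu_j(a).$$

It follows that $\rho_{a,a'}=\bigoplus_jv_j(a)v_j(a')\varsigma_j$, with numbers $v_j(a)\ge0$ and fixed states $\varsigma_j$. Taking traces gives $\langle v(a),v(a')\rangle=1$ for all $a,a'$. So $v(a)$ is constant and $I(A;B)=0$, a contradiction. ∎

We can also determine the required amount of randomness up to $4\log n$ bits.

**Proposition 5.2.** *$C_s(\mathfrak W;\beta)$ is attained with $\Gamma$ uniform on $n^4\lfloor2^{n\beta}\rfloor$ values. If $\Gamma$ has at most $2^{n\beta}$ values, no positive rate is achievable.*

*Proof.* Put $K=\lfloor2^{n\beta}\rfloor$. Definition 2.3 says that the maxima of the error and of the leakage over any set of at most $K$ state sequences have uniformly vanishing means over $\Gamma$. Draw $n^4K$ independent samples of $\Gamma$. For each such set, the sample means exceed the true means by more than $n^{-1/4}$ with probability $2^{-\Omega(n^{3/2}K)}$. There are at most $|\theta|^{nK}$ such sets, so one sample works for all of them.

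For the second claim, the eavesdropper can report $\Gamma$ itself. The jammer then applies a symmetrizer to a random code word of the code in use. This forces an error of at least $\frac12(1-1/J_n)$. ∎

**Example 5.3.** Let $\mathbf A=\theta=\{0,1\}$ and $W_t(a)=\rho_{a+t}$, where $\rho_0,\rho_1,\rho_2$ are linearly independent states. Let $V_t(a)$ be independent of $a$. The only symmetrizer is the identity, so $\sigma(P)=H(P)$ and $\sigma(\mathfrak W)=1$. Since $W_q(0)\ne W_q(1)$ for every $q$, we have $C_s(\mathfrak W;0)>0$.

For orthogonal pure states this is Example 5.1 of [9]. Its randomness-assisted capacity is $1/2$, attained by the uniform input. Theorem 3.1 gives

$$C_s(\mathfrak W;\beta)=\big[\min\{\tfrac12,\,1-\beta\}\big]^+.$$

So the all-or-nothing behavior of the Ahlswede dichotomy does not persist between the two extremes.

If the three states are almost identical, the capacity is almost zero. Nevertheless, the attackers still need a full bit per channel use to stop the transmission.

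With a correlation as the resource, the threshold is $\Delta(1)$. For binary $X$ this is exactly $I(X;Y)$. In [9] only the positivity of $I(X;Y)$ plays a role. Here its value is the backward rate that the correlation can withstand.

### 5.2 Super-Activation

For deterministic codes, a product of symmetrizable channels has capacity zero. The super-activation in [9] therefore needs a non-symmetrizable factor. In our model, symmetrizable channels can activate each other.

**Theorem 5.4.** *Let $\mathfrak W=\mathfrak W_1\otimes\dots\otimes\mathfrak W_m$ be a product of symmetrizable channels. Then $\sigma(\mathfrak W)=\sum_i\sigma(\mathfrak W_i)$. If some factor has $C_s(\mathfrak W_i;0)>0$, then $C_s(\mathfrak W;\beta)>0$ if and only if $\beta<\sum_i\sigma(\mathfrak W_i)$.*

*Proof.* A product of symmetrizers is a symmetrizer, and Shannon capacity is additive. This gives "$\le$". Conversely, feed independent inputs $A_i$ with full-support distributions $P_i$ into a symmetrizer of the product. As in the proof of (10), each $P_{T_i|A_i}$ symmetrizes $\mathfrak W_i$, and the total mutual information is at least $\sum_i\sigma(P_i)$. Taking the supremum gives "$\ge$".

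Sending fixed letters through the other factors shows $C_s(\mathfrak W;0)\ge C_s(\mathfrak W_i;0)$. The last claim now follows from Theorem 3.1.2. ∎

For example, take $m$ copies of the channel of Example 5.3 and one backward link of rate $\beta=m-1$. Any $m-1$ of them together cannot even transmit public messages at a positive rate. All $m$ together have positive secrecy capacity. This remains true if the eavesdropper reads the inputs of all but one of them.

## 6 Conclusion

We have studied how much an eavesdropper must tell a jammer in order to disable a public resource. For shared randomness, the threshold is the least Shannon capacity of a symmetrizer. Below it we determined the message transmission capacity of every channel, and the secrecy capacity for degraded classical eavesdroppers. For a correlated source and linearly independent legal channels, the threshold is the value of the information bottleneck function at that capacity.

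For general eavesdroppers we have characterized only the positivity of the secrecy capacity and given bounds on its value. We have not settled the correlation-assisted case at $\beta=\beta_*$, or below $\beta_*$ for linearly dependent channels. Our results also do not cover backward messages that depend on the eavesdropper's outputs during the transmission.
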